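\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\set}[1]{\{#1\}}

\title{Valuations as Substitutions --- A Short Proof that Two Semantics Coincide on a Fragment of $\EL$ with Concept Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept variables in an $\EL$ axiom can range over $\EL$ concepts (schema semantics) or over all subsets of the domain (second-order semantics). Hirschbrunn and Kazakov proved that the two readings have the same variable-free consequences if all axioms are range restricted, linear on the left, and safe on the right. Their proof first reduces arbitrary valuations to singleton valuations.

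We give a proof that needs no such reduction. In the canonical interpretation, every valuation assigns sets of concepts to variables, and these sets can be substituted directly. One structural induction describes the resulting values of concepts, and the theorem follows from a one-line chain of inclusions. The same induction also gives the known bound on the schema instances required, and polynomial decidability for finite ontologies of this fragment whose right sides have no variables under nested existential restrictions.
\end{abstract}

\section{Introduction and Motivation}

Many extensions of the description logic $\EL$, such as role chains and reflexive roles, were introduced through special kinds of axioms. Hirschbrunn and Kazakov \cite{HK23} showed that several of them can be expressed by one device, \emph{universally quantified concept variables}. For example, the axiom
$\exists\mathsf{locatedIn}.\exists\mathsf{partOf}.X\sqsubseteq\exists\mathsf{locatedIn}.X$
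says that whatever is located in a part of an $X$ is located in an $X$. They later used such variables as parameters of generic concepts \cite{HK24,HK26}.

An axiom with variables has two natural readings. Under the \emph{schema semantics}, it abbreviates all its instances with $\EL$ concepts in place of the variables, so ordinary reasoners apply. Under the \emph{second-order semantics}, it must hold for all assignments of subsets of the domain to the variables, so its meaning does not depend on a concept language. The main theorem of \cite{HK23} (Theorem~3 there) says that both readings give the same variable-free consequences if each axiom $C\sqsubseteq D$ meets three conditions: every variable of $D$ occurs in $C$, no variable occurs twice in $C$, and variables occur in $D$ only in the form $\exists r.X$.

Questions of this kind were studied earlier for semilattices with operators. Sofronie-Stokkermans \cite{SS08} treated role chains, and Jackson \cite{J04} treated closure operators. Kikot et al.\ \cite{KKTWZ19} developed a general completeness theory for strictly positive modal logics, organized by the first-order correspondents of the axioms. Their Theorem~35 is a closely related criterion for a language without concept names.

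The hard direction of the theorem amounts to showing that the canonical interpretation of the schema instances satisfies the axioms under \emph{all} valuations. In \cite{HK23} this takes three structural inductions. The first shrinks a valuation to a singleton valuation on the left side of an axiom, and the second enlarges it again on the right side. Together they give a \emph{singleton property}. The third evaluates concepts under singleton valuations by translating these into substitutions.

In this paper, we keep the canonical interpretation, which goes back to the usual model construction for $\EL$ \cite{BBL05}, and simplify its verification. The main idea is that \emph{every} valuation $\eta$ is already a substitution, of sets of concepts for variables. Let $F[\eta]$ be the set of concepts obtained from $F$ by replacing each \emph{occurrence} of each variable $X$, independently, by a member of $\eta(X)$. Because the choices are independent, they never have to be reconciled at a conjunction. A single induction therefore relates the value of $F$ to $F[\eta]$, for all valuations and with no linearity assumption. The singleton property and both lemmata behind it are not needed (Section~\ref{sec:coincide}). Restricting the domain recovers the algorithmic results of \cite{HK23} as well (Section~\ref{sec:decidability}).

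This way of substituting sets is known for tree languages as OI substitution \cite{ES77}. That linear laws lift from elements to sets is also a classical idea \cite{G57,BSW73}. Our contribution is to use these ideas for a shorter proof. The theorems themselves are due to Hirschbrunn and Kazakov. The only result we use without proof is the tractability of ordinary $\EL$, and only for Theorem~\ref{thm:poly}.

\section{Schema Semantics and Second-Order Semantics}

We first recall the setting of \cite{HK23}.

\begin{defn}[Syntax]
\emph{Concepts} are built from concept names $A$, role names $r$, and concept variables $X$ by the grammar
\[
C ::= \top \mid A \mid X \mid C\sqcap C \mid \exists r.C .
\]
An \emph{axiom} has the form $C\sqsubseteq D$, and an \emph{ontology} is a finite or infinite set of axioms. We write $\vars(C)$ for the set of variables of $C$, and call expressions without variables \emph{ground}. A \emph{substitution} $\theta$ maps variables to ground concepts, and $\theta(C)$ results from $C$ by replacing every occurrence of each variable $X$ by $\theta(X)$.
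\end{defn}

\begin{defn}[Second-Order Semantics]
An \emph{interpretation} $\I$ consists of a nonempty domain $\Delta^\I$, sets $A^\I\subseteq\Delta^\I$, and relations $r^\I\subseteq\Delta^\I\times\Delta^\I$. A \emph{valuation} $\eta$ maps each variable to a subset of $\Delta^\I$. Concepts are evaluated by
\begin{gather*}
\top^{\I,\eta}=\Delta^\I,\qquad A^{\I,\eta}=A^\I,\qquad X^{\I,\eta}=\eta(X),\qquad
(C\sqcap D)^{\I,\eta}=C^{\I,\eta}\cap D^{\I,\eta},\\
(\exists r.C)^{\I,\eta}=\set{a\mid (a,b)\in r^\I\text{ for some }b\in C^{\I,\eta}}.
\end{gather*}
For ground concepts we omit $\eta$. We write $\I\models^2\KB$ if $C^{\I,\eta}\subseteq D^{\I,\eta}$ for all axioms $C\sqsubseteq D$ in $\KB$ and all valuations $\eta$. We write $\KB\models^2\alpha$ if $\I\models^2\KB$ always implies $\I\models^2\set{\alpha}$. For ground axioms these are the classical notions, and we write $\models$.
\end{defn}

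\begin{defn}[Schema Semantics]
For a set $H$ of ground concepts, $\KB_{\downarrow H}$ consists of all axioms $\theta(C)\sqsubseteq\theta(D)$ such that $C\sqsubseteq D$ is in $\KB$ and $\theta$ maps its variables into $H$. If $H$ contains all ground concepts, we write $\KB_{\downarrow\EL}$. For a ground axiom $\alpha$, the notation $\KB\models^\ast_\EL\alpha$ means $\KB_{\downarrow\EL}\models\alpha$.
\end{defn}

The following is the fragment for which \cite{HK23} proves that the semantics coincide.

\begin{defn}[Admissible Axiom]
An axiom $C\sqsubseteq D$ is \emph{admissible} if
\begin{itemize}
\item it is \emph{range restricted}: $\vars(D)\subseteq\vars(C)$;
\item $C$ is \emph{linear}: no variable occurs in it twice; and
\item $D$ is \emph{safe}: variables occur in it only in the form $\exists r.X$.
\end{itemize}
\end{defn}

Thus ground concepts are safe and a variable is not. A conjunction is safe iff both conjuncts are, and $\exists r.G$ is safe iff $G$ is a variable or is safe.

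\section{Why the Semantics Coincide}
\label{sec:coincide}

Fix an ontology $\KB$. For ground concepts, write $C\le D$ if $\KB_{\downarrow\EL}\models C\sqsubseteq D$. Like any $\EL$ subsumption relation, $\le$ is a preorder in which $\top$ is greatest, $C\sqcap D$ is a greatest lower bound of $C$ and $D$, and $C\le D$ implies $\exists r.C\le\exists r.D$.

\begin{defn}[Canonical Interpretation]
\label{def:canonical}
Let $\Delta$ be the set of all ground concepts. For a set $S$ of ground concepts, put $\dn S=\set{E\in\Delta\mid E\le C\text{ for some }C\in S}$. The \emph{canonical interpretation} $\I$ is given by
\[
\Delta^\I=\Delta,\qquad A^\I=\dn\set{A},\qquad r^\I=\set{(E,C)\in\Delta\times\Delta\mid E\le\exists r.C}.
\]
\end{defn}

A valuation for $\I$ assigns sets of concepts to variables, so we can also apply it syntactically.

\begin{defn}[Set Substitution]
For a concept $F$ and a valuation $\eta$ for $\I$, the set $F[\eta]$ is obtained by replacing each occurrence of each variable $X$ by an independently chosen member of $\eta(X)$. That is,
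\begin{gather*}
\top[\eta]=\set{\top},\qquad A[\eta]=\set{A},\qquad X[\eta]=\eta(X),\\
(F_1\sqcap F_2)[\eta]=\set{C_1\sqcap C_2\mid C_1\in F_1[\eta],\ C_2\in F_2[\eta]},\qquad
(\exists r.G)[\eta]=\set{\exists r.C\mid C\in G[\eta]}.
\end{gather*}
\end{defn}

\begin{example}
Let $F=\exists r.X\sqcap\exists s.X$. If $\eta(X)=\set{A,B}$, then $F[\eta]$ has four members. One of them is $\exists r.A\sqcap\exists s.B$, which is not of the form $\theta(F)$. If $\eta(X)=\emptyset$, then $F[\eta]=\emptyset$.
\end{example}

The only lemma we need compares the semantic and the syntactic use of $\eta$.

\begin{lem}
\label{lem:truth}
For every concept $F$ and every valuation $\eta$ for $\I$, we have $F^{\I,\eta}\subseteq\dn F[\eta]$, with equality if $F$ is safe.
\end{lem}

\begin{proof}
We use induction on $F$.
\begin{itemize}
\item For $F=\top$ and $F=A$, both sides equal $\dn\set{F}$. For $F=X$, which is not safe, the claim is $\eta(X)\subseteq\dn\eta(X)$, and this holds by reflexivity.

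\item For $F=F_1\sqcap F_2$, the two sides are $F_1^{\I,\eta}\cap F_2^{\I,\eta}$ and $\dn F_1[\eta]\cap\dn F_2[\eta]$, because $\sqcap$ gives greatest lower bounds. Both claims follow from the induction hypothesis.

\item For $F=\exists r.G$, the definitions of $r^\I$ and $F[\eta]$ give
\[
F^{\I,\eta}=\dn\set{\exists r.C\mid C\in G^{\I,\eta}},\qquad
\dn F[\eta]=\dn\set{\exists r.C\mid C\in G[\eta]}.
\]
By the induction hypothesis, each member of $G^{\I,\eta}$ lies below a member of $G[\eta]$. As $\exists r$ preserves $\le$, the first set is contained in the second. For the converse when $F$ is safe, it suffices that $G[\eta]\subseteq G^{\I,\eta}$. If $G$ is a variable, these two sets are equal. Otherwise $G$ is safe, and so
\begin{equation}
\label{eq:witness}
G[\eta]\subseteq\dn G[\eta]=G^{\I,\eta}
\end{equation}
by reflexivity and the induction hypothesis.\qedhere
\end{itemize}
\end{proof}

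\begin{thm}[Hirschbrunn and Kazakov]
\label{thm:main}
Let $\KB$ be a finite or infinite set of admissible axioms and $\alpha$ a ground axiom. Then $\KB\models^2\alpha$ iff $\KB\models^\ast_\EL\alpha$.
\end{thm}

\begin{proof}
$(\Leftarrow)$: Let $\J\models^2\KB$. In $\J$, an instance $\theta(C)\sqsubseteq\theta(D)$ says the same as $C\sqsubseteq D$ under the valuation $X\mapsto\theta(X)^\J$. Hence $\J\models\KB_{\downarrow\EL}$, and so $\J\models\alpha$.

$(\Rightarrow)$: Take an axiom $C\sqsubseteq D$ in $\KB$ and any valuation $\eta$ for the canonical interpretation $\I$. As $C$ is linear, a member of $C[\eta]$ involves just one choice per variable. It is therefore of the form $\theta(C)$, with $\theta(X)\in\eta(X)$ for all $X\in\vars(C)$. By range restriction $\theta(D)\in D[\eta]$, and $\theta(C)\le\theta(D)$ since this is an instance of the axiom. This proves the middle step of
\begin{equation}
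\label{eq:chain}
C^{\I,\eta}\ \subseteq\ \dn C[\eta]\ \subseteq\ \dn D[\eta]\ =\ D^{\I,\eta},
\end{equation}
and the outer steps are Lemma~\ref{lem:truth}, as $D$ is safe. Thus $\I\models^2\KB$, and hence $\I\models\alpha$.

Let $\alpha$ be $P\sqsubseteq Q$. By Lemma~\ref{lem:truth} again, $P\in\dn\set{P}=P^\I\subseteq Q^\I=\dn\set{Q}$. So $P\le Q$, which means $\KB\models^\ast_\EL\alpha$.
\end{proof}

\section{Decidability}
\label{sec:decidability}

The proof of the main theorem is complete. Hirschbrunn and Kazakov also determine which schema instances suffice, and derive a polynomial procedure for a smaller fragment \cite[Theorems~2 and~5]{HK23}. We show that our argument gives these results too. Call $G$ a \emph{filler} of $F$ if some $\exists r.G$ is a subconcept of $F$ (possibly $F$ itself).

\begin{defn}[Closed Base]
Let $\alpha$ be a ground axiom $P\sqsubseteq Q$. A set $H$ of ground concepts is \emph{closed} for $\KB$ and $\alpha$ if
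\begin{enumerate}
\item $H$ contains $P$ and all fillers of $P$, and
\item $\theta(G)\in H$ whenever $G$ is a filler of the right side of an axiom in $\KB$ and $\theta$ maps $\vars(G)$ into $H$.
\end{enumerate}
\end{defn}

The \emph{expansion base} of \cite{HK23} is the union of the increasing stages obtained by starting from the concepts in Condition~1 and repeatedly adding those required by Condition~2. It is closed, since the finitely many values of $\theta$ on $\vars(G)$ lie in a common stage.

For a nonempty set $H$ of ground concepts, now let $C\le D$ mean $\KB_{\downarrow H}\models C\sqsubseteq D$, still for arbitrary ground $C$ and $D$. Define $\dn$ and $\I$ as in Definition~\ref{def:canonical}, but with $\Delta=H$.

\begin{lem}
\label{lem:relative}
In this setting, $F^{\I,\eta}\subseteq\dn F[\eta]$ for every concept $F$ and valuation $\eta$. Equality holds if $F$ is safe and $G[\eta]\subseteq H$ for every filler $G$ of $F$.
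\end{lem}

\begin{proof}
The proof of Lemma~\ref{lem:truth} uses the choice of $\Delta$ only for the inclusion in \eqref{eq:witness}, which requires $G[\eta]\subseteq\Delta$. This is now an assumption, and the assumption passes from $F$ to its subconcepts.
\end{proof}

\begin{thm}
\label{thm:base}
Let $\KB$ be a set of admissible axioms, $\alpha$ a ground axiom, and $H$ closed for $\KB$ and $\alpha$. Then $\KB\models^2\alpha$ iff $\KB_{\downarrow H}\models\alpha$.
\end{thm}

\begin{proof}
$(\Leftarrow)$: This follows from Theorem~\ref{thm:main}, since $\KB_{\downarrow H}\subseteq\KB_{\downarrow\EL}$.

$(\Rightarrow)$: Take $C\sqsubseteq D$ in $\KB$, a valuation $\eta$, and $E\in C^{\I,\eta}$. By Lemma~\ref{lem:relative} and linearity, $E\le\theta(C)$ for some $\theta$ with $\theta(X)\in\eta(X)\subseteq H$ for all $X\in\vars(C)$. By range restriction, $\theta(C)\sqsubseteq\theta(D)$ is in $\KB_{\downarrow H}$, so $E\le\theta(D)$.

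Let $\eta'(X)=\set{\theta(X)}$ for $X\in\vars(D)$, and let $\eta'$ agree with $\eta$ elsewhere. For each filler $G$ of $D$, Condition~2 gives $G[\eta']=\set{\theta(G)}\subseteq H$. So Lemma~\ref{lem:relative} yields
\[
E\in\dn\set{\theta(D)}=\dn D[\eta']=D^{\I,\eta'}\subseteq D^{\I,\eta},
\]
where the last step holds because $\sqcap$ and $\exists r$ are interpreted by monotone operations on sets. Thus $\I\models^2\KB$, and $\I$ satisfies $\alpha=P\sqsubseteq Q$. By Condition~1 and Lemma~\ref{lem:relative}, $P\in\dn\set{P}=P^\I\subseteq Q^\I\subseteq\dn\set{Q}$. Hence $\KB_{\downarrow H}\models\alpha$.
\end{proof}

The least closed base can be infinite. It is small if variables on right sides do not occur under nested existential restrictions.

\begin{thm}
\label{thm:poly}
Let $\KB$ be a finite set of admissible axioms in which every filler of a right side is a variable or is ground, and let $\alpha$ be a ground axiom. Then $\KB\models^2\alpha$ can be decided in time polynomial in the total size $n$ of $\KB$ and $\alpha$.
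\end{thm}

\begin{proof}
Each right side is a conjunction of ground concepts and concepts $\exists r.X$. Split every axiom into one axiom $C\sqsubseteq D$ per conjunct $D$. Then replace by $\top$ all variables of $C$ that do not occur in $D$. This preserves the second-order models, because the value of $C$ is largest when those variables denote the whole domain. We obtain a set $\KB'$ of at most $n$ admissible axioms of size $O(n)$. Each has at most one variable, which occurs once on each side.

Let $H$ consist of the left side of $\alpha$, its fillers, and the ground fillers of right sides in $\KB'$. This set is closed for $\KB'$ and $\alpha$, and has at most $n$ members, each of size at most $n$. Hence $\KB'_{\downarrow H}$ has size $O(n^3)$ and can be computed in polynomial time. By Theorem~\ref{thm:base}, $\KB\models^2\alpha$ iff $\KB'_{\downarrow H}\models\alpha$. The latter is subsumption with respect to a finite ground $\EL$ ontology, which is decidable in polynomial time \cite{BBL05}.
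\end{proof}

\section{Conclusions and Outlook}

Reading valuations as set substitutions reduces the coincidence theorem for admissible axioms to Lemma~\ref{lem:truth} and the chain \eqref{eq:chain}. The chain also shows what each restriction is for. Linearity makes every member of $C[\eta]$ an ordinary instance of $C$. Range restriction puts the matching instance of $D$ into $D[\eta]$. Safety makes the last step an equality.

The lemma holds for every ontology, admissible or not. To treat other axioms with safe right sides, it is therefore enough to establish $C[\eta]\subseteq\dn D[\eta]$ for all $\eta$, which is a statement about ordinary $\EL$ entailment alone.

\end{document}
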